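# The memory cost of one-pass linear extremile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear extremile regression has been fitted at all levels at once by assuming that the quantile coefficients lie in a known finite-dimensional space, which also gives a fixed summary for streaming data. This paper removes that assumption and determines how large the summary must be. We assume i.i.d. data, a fixed number $p$ of bounded, non-collinear covariates including an intercept, linear conditional quantiles, and a known tail envelope with exponent $a<1/2$. No density or smoothness is required.

For a stream of known length $n$, we construct a one-pass estimator that uses
$$(1+o(1))\,\frac{p\log^3 n}{6\pi^2}$$
nats of memory and returns the coefficient at any level chosen afterwards. It attains the unconstrained minimax rate $r^{1/2+a}n^{-1/2}$ for every extremile order $r\le n$. At fixed levels it is asymptotically equivalent to a least squares oracle built from the true conditional quantiles. The constant $1/(6\pi^2)$ is optimal, even with unlimited passes and unlabeled data. A single level fixed in advance needs only $O(\log n)$ memory.

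## 1. Introduction

Tail risk in finance, insurance and climate science is often monitored with data that arrive too quickly to be stored. Extremiles (Daouia et al., 2019) describe such risk through expected maxima and minima. For $\tau\in(0,1)$, define the order and the weight
$$r=r(\tau)=\frac{\log(1/2)}{\log\max(\tau,1-\tau)},\qquad 
J_\tau(u)=\begin{cases}r(1-u)^{r-1},&\tau\le1/2,\\ ru^{r-1},&\tau\ge1/2.\end{cases}$$
If $q_u(x)$ is the conditional $u$-quantile of $Y$ given $X=x$, the conditional extremile of Daouia et al. (2022) is
$$\xi_\tau(x)=\int_0^1q_u(x)J_\tau(u)\,du. \tag{1.1}$$
For integer $r$, it is the expected minimum or maximum of $r$ independent conditional draws.

Jiang, Yu and Wang (2025) take $q_u(x)=x^\top\gamma(u)$, so that $\xi_\tau(x)=x^\top\beta_\tau$. Following Frumento and Bottai (2016), they assume that $\gamma$ is spanned by finitely many known functions, and they obtain $\sqrt n$-consistency. They also observe that one fitted matrix then yields every level. This matters for a stream, where a level that was not tracked from the start is normally lost, and they name streaming data as a direction for further work.

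Both advantages depend on the basis being exactly right. Without it, even one $\beta_\tau$ involves a continuum of quantile regressions. Moreover, extremiles other than the mean are not elicitable (Ziegel, 2016), so there is no loss in $\beta_\tau$ alone to minimize recursively.

Existing streaming methods leave this difficulty open.

- Some treat a prespecified quantile (Chen et al., 2019) or expected shortfall (Rao et al., 2026; Wang et al., 2026).
- Some parameterize the quantile process (Jiang, Choy and Yu, 2024).
- Volgushev et al. (2019) recover a Hölder-smooth quantile process from a grid whose size is a power of $n$.
- Without covariates, quantile sketches (Karnin et al., 2016) store about $\sqrt n$ numbers to reach accuracy $n^{-1/2}$.

Under conditions C1–C3 below, which describe a correctly specified linear quantile model of fixed dimension, this paper makes three contributions.

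(i) A single extremile coefficient can be estimated at the $\sqrt n$ rate in one pass, using a constant number of registers of $O(\log n)$ bits. The function $\gamma$ may have jumps and flat pieces. The main idea is to run stochastic gradient descent at a *random* quantile level. On average over that level, monotonicity of quantiles substitutes for the usual assumption of a positive density.

(ii) All levels, up to order $r=n$, can be learned together at their minimax rates with memory $(1+o(1))p\log^3n/(6\pi^2)$. At fixed levels the estimator has the same normal limit as an oracle.

(iii) No summary of the data can improve this constant. We also determine the optimal accuracy for smaller memories, to first order in the exponent. The corresponding tasks for quantiles and expected shortfall need memory polynomial in $n$.

Several tools are borrowed. The check-loss representation of spectral risk appears in Bassett et al. (2004). Least squares on generated responses is used by Chetverikov et al. (2022) and He et al. (2023). The bias correction is multilevel Monte Carlo (Giles, 2008), which Blanchet and Glynn (2015) and Asi et al. (2021) applied to stochastic optimization under curvature assumptions. Restarting with a smaller step follows Juditsky and Nesterov (2014), and counting exceedances through the intercept is a device of Gibbs and Candès (2021). The compression uses rational interpolation series (Walsh, 1935) with geometric nodes (Newman, 1964), in the tradition of the entropy calculations of Kolmogorov and Tikhomirov (1959).

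Section 2 gives the model and the basic estimator. Section 3 treats all levels together and gives the lower bounds. Section 4 concludes, and the proofs are in the Appendix.

## 2. Linear extremile regression without a basis and its estimation method

### 2.1 The model

Fix $p\ge1$, $\lambda\in(0,1]$ and $a\in[0,1/2)$. Write $|\cdot|$ for the Euclidean norm and $\|W\|_q=(E|W|^q)^{1/q}$. Logarithms are natural. Unless stated otherwise, constants $c,C$ depend only on $(p,\lambda,a)$.

The observations $(X_t,Y_t)$, $t\le n$, are i.i.d. from a law in the class $\mathcal P$ defined by the following conditions.

**C1:** $X\in[-1,1]^p$ has first coordinate 1, and $\Sigma=E(XX^\top)\succeq\lambda I_p$.

**C2:** $Y=X^\top\gamma(U)$, where $U$ is uniform on $(0,1)$ and independent of $X$, and $x^\top\gamma(u)$ is nondecreasing in $u$ for every $x$ in the support of $X$.

**C3:** $|\gamma(u)|\le\min(u,1-u)^{-a}$.

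**Remark 2.1.** Condition C2 is model (2.2) of Jiang, Yu and Wang (2025). It is stronger than linearity of one extremile, and we take it as an assumption. Their basis restriction (2.3) is dropped. Condition C3 allows Pareto tails with finite variance, and any known multiple of the envelope is handled by rescaling.

The target is $\beta_\tau=\int_0^1\gamma(u)J_\tau(u)\,du$. Let $\rho_u(y)=y\{u-1(y<0)\}$, and put
$$T(w)=\int_0^1E\{X\rho_u(Y-X^\top\gamma(u))\}\,w(u)\,du .$$

**Proposition 2.1.** *Assume C1–C3, and let $J$ be absolutely continuous on $[0,1]$. Then*
$$Y^J=Y\int_0^1J+\int_0^1\rho_u(Y-X^\top\gamma(u))J'(u)\,du$$
*satisfies $E(Y^J\mid X)=X^\top\int_0^1\gamma J$. In particular,*
$$\Sigma\beta_\tau=E(XY)+T(J_\tau'). \tag{2.1}$$

Let $T^\circ(w)$ be $T(w)$ with the expectation replaced by the sample mean. It is infeasible because it uses $\gamma$.

### 2.2 Estimation method

A *one-pass estimator with $S$ states* keeps a state in $\{1,\dots,S\}$. At time $t$ it updates the state from the previous state, the observation $(X_t,Y_t)$ and fresh random numbers. The update rule may depend on $(t,n,p,\lambda,a)$, and the output is a function of the final state. Its *memory* is $\log S$ nats, or $\log_2S$ bits. We describe the method with real numbers and account for rounding in the proofs.

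Divide $(0,1)$ into the *shells* $(2^{-i-1},2^{-i}]$, $i\ge1$, and their reflections about $1/2$. For a shell $I$, let $v=v_I$ be its length and let $|w|_I=\sup_I|w|$. Let $T_I$ and $T_I^\circ$ denote the integrals restricted to $I$. Define
$$\|w\|_*=\sum_Iv_I^{3/2-a}|w|_I .$$
We describe an estimator $\hat T_I(w)$ for $I=(v,2v]$. For a reflected shell, apply it to $(X,-Y)$ and $w(1-\cdot)$.

*The learner.* Given $u\in I$ and an integer $k\ge1$, put $m=k/v$. A *run* with start $b_1$ and step $s$ reads $m$ observations, computes
$$b_{t+1}=b_t-sg_t,\qquad g_t=\{1(Y_t<X_t^\top b_t)-\zeta_t\}\tilde X_t, \tag{2.2}$$
and returns $m^{-1}\sum_{t\le m}b_t$. Here $\zeta_t$ is Bernoulli$(u)$, and $\tilde X_t\in\{-1,1\}^p$ has mean $X_t$. They are drawn independently given the data, and they keep the iterates on a lattice.

The *learner of effort $k$* makes two runs on consecutive blocks. The first starts at $0$ with step $v^{-a}k^{-1/2}$. The second starts at the output of the first, has step $v^{-a}k^{-3/5}$, and returns $\hat b$. The learner's *score* on a later block is the average $A$ of $X_t\rho_u(Y_t-X_t^\top\hat b)$ over that block.

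*Active shells.* Fix an integer $\bar k\ge1$, and put $N=nv$. Call $I$ *active* if $N\ge N_0$, a large absolute constant. For an inactive shell set $\hat T_I=0$ and $k_0=1$. For an active shell put
$$k_0=\min(\bar k,\lfloor\sqrt N\rfloor),\qquad k_j=2^jk_0,$$
and let $j^*$ be the largest $j$ with $k_j\le N^{9/10}$. Then $\hat T_I(w)$ is the sum of a base term and $j^*$ corrections. The following two procedures read the same stream concurrently.

*Base term.* Cut the stream into blocks of length $k_0/v$. For each complete block after the second, use $k_0^2$ independent uniform levels $u\in I$. At each of these levels, train a learner of effort $k_0$ on the two preceding blocks and score it on this block. Average $vw(u)A$ over levels and blocks.

*Corrections.* For $j=1,\dots,j^*$ in turn, repeat the following $n_j=\lceil2^{-j/10}N/(100k_j)\rceil$ times, each time on $3k_j/v$ new observations.

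1. Draw $u$ uniformly from $I$.
2. Train learners of efforts $k_j$ and $k_{j-1}$ within the first two thirds of these observations.
3. Compute their scores $A$ and $A'$ on the last third, and record $vw(u)(A-A')$.

The $j$th correction is the average of its records. Together the corrections use at most $0.42n+6nN^{-1/10}\le n$ observations.

Set $\hat T=\sum_I\hat T_I$, with all shells run concurrently. The learners do not depend on $w$, so $\hat T$ is linear in $w$. Finally, let $\hat\Sigma$ be $n^{-1}\sum X_tX_t^\top$ with its eigenvalues raised to at least $\lambda/2$, and let $\overline{XY}=n^{-1}\sum X_tY_t$. These quantities are substituted into (2.1).

### 2.3 Large sample properties

**Theorem 2.1.** *Under C1–C3, for every shell $I$ and every measurable $w$ with $\|w\|_*<\infty$,*
$$\|\hat T_I(w)-T_I^\circ(w)\|_2\le Ck_0^{-2/25}\,v^{3/2-a}|w|_I\,n^{-1/2}, \tag{2.3}$$
*and*
$$\|\hat T(w)-T(w)\|_2\le C\|w\|_*\,n^{-1/2}. \tag{2.4}$$
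*For $d$ weights chosen in advance, these estimators can be computed in one pass to within $n^{-2}\|w\|_*$ in $L^2$. The memory is $O\{(\bar k^2+d)\log n\}$ for one shell, and $O(\bar k^2\log^2n+d\log n)$ for $\hat T$.*

**Theorem 2.2.** *Let $J$ be $J_\tau$ for a fixed $\tau$, or any fixed continuously differentiable function on $[0,1]$. There is a one-pass estimator of $\int_0^1\gamma J$ with memory $O(\log n)$ whose root mean squared error is $O(n^{-1/2})$ uniformly over $\mathcal P$.*

Memory of order $\log n$ is already needed to write down a number to accuracy $n^{-1/2}$.

## 3. Learning all levels in one pass

### 3.1 Representation of the extremile process

For $\tau\ge1/2$, the derivative $J'_\tau$ equals $w_r(u)=r(r-1)u^{r-2}$. For $\tau\le1/2$ it equals $-w_r(1-u)$, and a second copy of the construction below is used.

Put $L=\log n$ and $r_0=3/4+a/2$, and fix $\kappa\in(1,2]$. Change variables by
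$$z=(r-r_0)^\kappa,\qquad \chi(r)=r^{1/2+a}(1+z/n^\kappa),\qquad G(z)=w_r/\chi(r).$$
Then $G$ extends to the half-plane $\operatorname{Re}z\ge0$. Let
$$\psi(x)=\log\coth(x/2),\qquad \mu=\lceil\sqrt L\rceil,\qquad \Lambda=2\sum_{i=1}^{\mu^2}\psi(i/\mu).$$
The function $\psi$ is decreasing, and $\psi(x)=2\sum_{j\text{ odd}}e^{-jx}/j$. Hence
$$\int_0^\infty\psi=\pi^2/4,\qquad \Lambda\sim\mu\pi^2/2. \tag{3.1}$$

A *round* is the list of nodes $e^{j/\mu}$, over the integers $-2\mu^2\le j\le\mu(\kappa L+2\mu)$. Concatenate $\lceil L/\Lambda\rceil$ rounds into a sequence $z_1,\dots,z_K$, so that $K=O(L^2)$. Let $\nu_l\in\{0,1,\dots\}$ be the round containing position $l$. Define
$$B_l(z)=\prod_{j\le l}\frac{z-z_j}{z+z_j},\qquad \phi_l(z)=\frac{2z_lB_{l-1}(z)}{z+z_l},\qquad c_l=\frac1{2\pi}\int_{\mathbb R}\frac{G(\mathrm iy)\,dy}{(z_l-\mathrm iy)B_{l-1}(\mathrm iy)} .$$
By conjugate symmetry, each $c_l$ is a real function of $u$. Lemma A.3 shows that $G(z)$ is very close to $\sum_l\phi_l(z)c_l$ for $1\le r\le n$.

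### 3.2 Estimation method

Two procedures read the stream concurrently.

1. For all $l$ with $\nu_l=0$, compute $\tilde T_l=\hat T(c_l)$ from the whole stream, with $\bar k=\lceil L^{1/4}\rceil$.
2. Cut the stream into $K$ segments of length $\lfloor n/K\rfloor$. If $\nu_l\ge1$, estimate $T(c_l)$ from segment $l$ alone, with $\bar k=1$. Clip each coordinate at $\pm Lz_l^{-1/(2\kappa)}$, and round it toward zero to a multiple of $e^{\nu_l\Lambda}n^{-1/2}L^{-3}$. Store the result as $\tilde T_l$, and reuse the working memory.

After the stream has ended, for any $\tau\ge1/2$ with $r\le n$, report
$$\hat\beta_\tau=\hat\Sigma^{-1}\Big\{\overline{XY}+\chi(r)\sum_{l=1}^K\phi_l(z)\tilde T_l\Big\}. \tag{3.2}$$
The second copy gives $\hat\beta_\tau$ for $\tau<1/2$. For $r>n$ report $0$.

### 3.3 Large sample properties

**Theorem 3.1.** *Assume C1–C3, and let $\kappa=\kappa_n\downarrow1$ sufficiently slowly. The one-pass estimator (3.2) has memory at most*
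$$(1+o(1))\frac{p\log^3n}{6\pi^2}.$$
*For all large $n$ and all $\tau\in(0,1)$,*
$$\sup_{P\in\mathcal P}\|\hat\beta_\tau-\beta_\tau\|_2\le C\,r(\tau)^{1/2+a}n^{-1/2}.$$

Let $\beta^\circ_\tau$ be the least squares coefficient of the responses $Y_t^{J_\tau}$ on $X_t$. This oracle uses the whole sample and the true conditional quantiles.

**Theorem 3.2.** *In the setting of Theorem 3.1, for each $P\in\mathcal P$ and $\tau_0\in(0,1/2)$,*
$$\sup_{\tau_0\le\tau\le1-\tau_0}\sqrt n\,|\hat\beta_\tau-\beta_\tau^\circ|\to0\quad\text{in probability}.$$
*In particular, for fixed $\tau$,*
$$\sqrt n(\hat\beta_\tau-\beta_\tau)\to N\big(0,\ \Sigma^{-1}E\{XX^\top\operatorname{Var}(Y^{J_\tau}\mid X)\}\Sigma^{-1}\big)$$
*in distribution.*

**Theorem 3.3.** *Fix any known covariate law satisfying C1, and let $\gamma$ range over the functions satisfying C2 and C3.*

*(a) If $r(\tau)\le n$, every estimator of $\beta_\tau$ from $n$ labeled observations has worst-case root mean squared error at least $c\,r(\tau)^{1/2+a}n^{-1/2}$.*

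*(b) Let $\hat\beta_\tau$ be a function of $(\tau,\sigma,\Xi)$. Here $\sigma$ is any statistic with at most $S$ values, computed from a sample of any size, and the law of $\Xi$ does not depend on $\gamma$. Let $L$ be a real number exceeding a constant that depends only on $p$. If*
$$\|\hat\beta_\tau-\beta_\tau\|_2\le r(\tau)^{1/2+a}e^{-L/2}\quad\text{for all }\gamma\text{ and }\tau,$$
*then*
$$\log S\ge\frac{pL^3}{6\pi^2}-CL^2\log L .$$

In part (b), $\Xi$ may contain any amount of unlabeled data at no charge. Taking $L=\log n-O(1)$ shows that the constant in Theorem 3.1 is optimal.

To describe smaller memories, define
$$\mathcal R(n,S)=\inf\ \sup_{P\in\mathcal P}\ \sup_{0<\tau<1}\frac{\|\hat\beta_\tau-\beta_\tau\|_2}{r(\tau)^{1/2+a}},$$
where the infimum is over one-pass estimators with $S$ states.

**Corollary 3.1.** *As $S\to\infty$, uniformly in $n$,*
$$\mathcal R(n,S)\asymp n^{-1/2}+\exp\Big\{-(1+o(1))\Big(\frac{3\pi^2\log S}{4p}\Big)^{1/3}\Big\}.$$
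*The $o(1)$ terms in the upper and lower bounds may differ.*

Thus a fraction $\theta<1$ of the critical memory gives $\mathcal R(n,S)=n^{-\theta^{1/3}/2+o(1)}$.

### 3.4 Comparison with quantiles and expected shortfall

No comparably small summary exists for these two families, even without covariates. Take
$$q_u=u/2+\sum_{j\le m}\epsilon_jt_j(u),$$
where $\epsilon_j\in\{0,1\}$ and $t_j$ is the tent on $[(j-1)/m,j/m]$ with slopes $\pm1/4$. The density of $Y$ lies between $4/3$ and $4$ on its support.

The bit $\epsilon_j$ moves the quantile at the midpoint of its interval by $1/(8m)$. It moves the integral of $q_u$ over that interval by $1/(16m^2)$, and this integral is a combination of two expected shortfalls with coefficients bounded by one.

Accuracy $O(n^{-1/2})$ at every level therefore recovers each bit with probability $3/4$, for some $m\asymp n^{1/2}$ with quantiles and some $m\asymp n^{1/4}$ with expected shortfall. Fano's inequality, applied to independent uniform bits, gives $\log S\ge cm$. The memory needed is thus at least of order $n^{1/2}$ and $n^{1/4}$, respectively.

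## 4. Conclusion

In a linear quantile model satisfying C1–C3, neither $\sqrt n$-consistency nor a small summary of the whole extremile process requires a finite basis. To first order, learning the process in one pass takes only the memory needed to write it down.

The results are asymptotic. The constants in the risk bounds have not been optimized, and no numerical study is reported. We do not claim that the limit in Theorem 3.2 is semiparametrically efficient. Growing dimension and misspecified quantile models are not covered.

## Appendix A. Proof of Theorems

**Proof of Proposition 2.1.** Condition on $X$, and write $q_u=X^\top\gamma(u)$. Then
$$E\{\rho_u(Y-q_u)\mid X\}=\int_u^1q_t\,dt-(1-u)\int_0^1q_t\,dt .$$
Multiply by $J'(u)$ and integrate. By Fubini's theorem the result is $\int qJ-\int q\int J$. Adding $E(Y\mid X)\int J$ proves the claim. ∎

The class $\mathcal P$ is invariant under $Y\mapsto-Y$, and $\rho_{1-u}(-y)=\rho_u(y)$. It therefore suffices to treat shells $I=(v,2v]$. For $u\in I$,
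$$\rho_u(Y-q_u)\le\{u+1(U\le u)\}|Y-q_u|.$$
By C1 and C3,
$$E\rho_u(Y-q_u)\le Cv^{1-a},\qquad E\rho_u(Y-q_u)^2\le Cv^{1-2a}. \tag{A.1}$$
With Minkowski's inequality, this gives
$$|T_I(w)|\le Cv^{2-a}|w|_I,\qquad \|T_I^\circ(w)-T_I(w)\|_2\le Cv^{3/2-a}|w|_In^{-1/2}. \tag{A.2}$$
Write $\mathcal E_u(b)=E\rho_u(Y-X^\top b)-E\rho_u(Y-q_u)$. This function of $b$ is convex and nonnegative.

**Lemma A.1.** *Fix $u\in I$, $b_1$ and $s$, and put $\Delta=|b_1-\gamma(u)|+s\sqrt k$. The output $\bar b$ of a run satisfies*
$$\|\bar b-\gamma(u)\|_8\le C\Delta,\qquad \|\mathcal E_u(\bar b)\|_4\le C\Delta^2/(sm).$$

*Proof.* Let
$$W=\max_{t\le m+1}|b_t-\gamma(u)|,\qquad x=\|W\|_8<\infty,\qquad V=\sum_{t\le m}|g_t|^2.$$
The first coordinate of $\tilde X_t$ is 1, so summing that coordinate of (2.2) gives
$$\sum_t1(Y_t<X_t^\top b_t)\le\sum_t\zeta_t+2W/s.$$
Hence $V\le2p(\sum_t\zeta_t+W/s)$. The binomial sum has mean at most $2k$ and $L^4$ norm at most $Ck$. Since $s\le\Delta$,
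$$\|s^2V\|_4\le C\Delta(\Delta+x).$$

Put $a_t=g_t^\top(b_t-\gamma(u))$ and $M_t=\sum_{i\le t}\{E(a_i\mid\mathcal F_{i-1})-a_i\}$, where $\mathcal F_t$ is the history of the run. Convexity gives $E(a_t\mid\mathcal F_{t-1})\ge\mathcal E_u(b_t)$. Expanding squares in (2.2), we obtain
$$|b_{t+1}-\gamma(u)|^2+2s\sum_{i\le t}\mathcal E_u(b_i)\le\Delta^2+s^2V+2sM_t. \tag{A.3}$$

We use two standard inequalities (Burkholder, 1973):
$$\Big\|\max_t|M_t|\Big\|_4\le C\Big\|\sum_t(M_t-M_{t-1})^2\Big\|_2^{1/2},\qquad \Big\|\sum_tE(a_t^2\mid\mathcal F_{t-1})\Big\|_2\le C\Big\|\sum_ta_t^2\Big\|_2 .$$
Since $\sum a_t^2\le W^2V$, they give $\|\max_t|M_t|\|_4\le Cx\|V\|_4^{1/2}$. Then (A.3) implies
$$x^2\le C\Delta(\Delta+x)+Cx\{\Delta(\Delta+x)\}^{1/2},$$
so $x\le C\Delta$. Returning to (A.3) gives $s\|\sum_t\mathcal E_u(b_t)\|_4\le C\Delta^2$. Jensen's inequality completes the proof. ∎

**Lemma A.2.** *Let $u$ be uniform on $I$. Let $A$ be the score of a learner of effort $k$ on at least $m=k/v$ new observations. Let $A^\circ$ be the same average with $\gamma(u)$ in place of $\hat b$. Then*
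$$\|A-A^\circ\|_2\le Cv^{1-a}k^{-3/5}.$$

*Proof.* Put $D=v^{-a}$, $\theta=k^{-2/5}/2$ and $\eta=\theta v$.

*Step 1: growth of the loss.* Given $X$, the convex function $y\mapsto E\{\rho_u(Y-y)\mid X\}$ is minimized at $q_u$. Its slope is at least $\eta$ above $q_{u+\eta}$ and at most $-\eta$ below $q_{u-\eta}$. Condition C1 gives $E|X^\top h|\ge\lambda|h|/\sqrt p$ for every $h$. Therefore
$$\mathcal E_u(b)\ge\eta\{\lambda p^{-1/2}|b-\gamma(u)|-\omega(u)\},\qquad \omega(u)=\bar q(u+\eta)-\bar q(u-\eta), \tag{A.4}$$
where $\bar q=E(X)^\top\gamma$.

The function $\bar q$ is nondecreasing and is bounded by $CD$ in absolute value on $[v/2,5v/2]$. Thus $0\le\omega\le CD$ on $I$, and $\int_I\omega\le C\eta D$. For uniform $u$, it follows that
$$\|\omega(u)\|_4\le CD\theta^{1/4}.$$

*Step 2: the two runs.* In the first run, $\Delta\le2D$. By Lemma A.1, its output $\bar b$ has $\|\mathcal E_u(\bar b)\|_4\le CvDk^{-1/2}$. By (A.4),
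$$\|\bar b-\gamma(u)\|_4\le CD(k^{-1/2}/\theta+\theta^{1/4})\le CDk^{-1/10}.$$
In the second run, therefore, $\|\Delta\|_4\le CDk^{-1/10}$. Apply Lemma A.1 conditionally on $(u,\bar b)$, and put $h=\hat b-\gamma(u)$. This gives
$$\|h\|_4\le CDk^{-1/10},\qquad \|\mathcal E_u(\hat b)\|_2\le CvDk^{-3/5}.$$

*Step 3: the score.* The number $1(U\le u)-u$ is a subgradient of $y\mapsto\rho_u(Y-y)$ at $q_u$, even when $Y=q_u$. So, for a new observation,
$$\rho_u(Y-X^\top\hat b)-\rho_u(Y-q_u)=\{1(U\le u)-u\}X^\top h+R,\qquad 0\le R\le|X^\top h|.$$
Condition on $(u,\hat b)$. The first term has mean zero given $X$, and $R$ has mean $\mathcal E_u(\hat b)$. After multiplication by $X$, the difference has a mean of norm at most $\sqrt p\,\mathcal E_u(\hat b)$, and a second moment at most $C\{v|h|^2+|h|\mathcal E_u(\hat b)\}$. Hence
$$E|A-A^\circ|^2\le CE\,\mathcal E_u(\hat b)^2+\frac{Cv}{k}E\{v|h|^2+|h|\mathcal E_u(\hat b)\}\le Cv^2D^2k^{-6/5}.\qquad∎$$

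**Proof of Theorem 2.1.** Put $H=v^{2-a}|w|_I$, so that the right side of (2.3) is $Ck_0^{-2/25}HN^{-1/2}$. For an inactive shell, (2.3) follows from (A.2). Suppose that $I$ is active, and let $e_j$ be the mean of $vw(u)A$ at effort $k_j$.

*Base term.* For each scored block, subtract from its average of $vw(u)A$ the version of $T_I^\circ(w)$ computed on that block. This difference has mean $e_0-T_I(w)$.

Replacing $A$ by $A^\circ$ changes it by at most $CHk_0^{-3/5}$ in $L^2$, by Lemma A.2. What remains is, given the block, the Monte Carlo error of $k_0^2$ independent levels. By (A.1), $\|A^\circ\|_2\le Cv^{1-a}$, so this error is at most $CH/k_0$ in $L^2$.

Differences belonging to blocks at least three apart are independent, and there are at least $N/(2k_0)$ scored blocks. Their centered average therefore has $L^2$ norm at most $CHN^{-1/2}k_0^{-1/10}$.

At most $3k_0/v$ observations are not scored. Restoring them changes the oracle average by at most $CHN^{-1/2}(k_0/N)^{1/2}$ in $L^2$.

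*Corrections.* A record at stage $j$ has mean $e_j-e_{j-1}$. Its two scores share the same $A^\circ$, so its $L^2$ norm is at most $CHk_j^{-3/5}$. The sum of the centered corrections has $L^2$ norm at most
$$CH\sum_{j\ge1}k_j^{-3/5}\Big(\frac{2^{j/10}k_j}{N}\Big)^{1/2}\le CHN^{-1/2}k_0^{-1/10}.$$

*Remaining bias.* The means telescope to $e_{j^*}$, and Lemma A.2 gives
$$|e_{j^*}-T_I(w)|\le CHk_{j^*}^{-3/5}\le CHN^{-1/2}N^{-1/25}.$$
Since $k_0\le\sqrt N$, these bounds prove (2.3). Summing over shells and using (A.2) proves (2.4).

*Memory.* Normalize $\|w\|_*=1$. There are $O(\log n)$ active shells. On each of them $|w|_I\le n^{3/2}$, and $O(\bar k^2)$ learners are present at any time. The iterates and their averages are combinations, with known coefficients, of integer vectors with entries of size at most $n^2$. They are stored exactly.

Fix a large constant $C'$, and make three changes.

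- Store only $\lceil C'\log_2n\rceil$ binary digits of each level $u$, and use them to draw $\zeta_t$ and evaluate $\rho_u$. The other digits are needed only for $w(u)$, and are drawn at the step when the record is made.
- Truncate $Y_t$ at $\pm n^{C'}$ when evaluating losses.
- Round all running sums to multiples of $n^{-C'}$.

Couple the exact and rounded algorithms. All the $\zeta_t$ agree outside an event that is independent of the data and has probability at most $n^{C-C'}$. Every record is bounded by $n^C(1+\max_t|Y_t|)$, with $C$ independent of $C'$. Also, C3 gives $E|Y|^{2+\delta}\le C$ for some $\delta>0$. For large $C'$, the outputs therefore differ by at most $n^{-2}$ in $L^2$.

Each learner, and the running total for each weight, now occupies $O(\log n)$ memory. The sums defining $\hat\Sigma$ and $\overline{XY}$ are stored in the same way. These rounding errors are negligible in what follows. ∎

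Raising eigenvalues is a Frobenius projection onto a convex set containing $\Sigma$. Thus $\hat\Sigma$ has root mean squared error $O(n^{-1/2})$, and its inverse has norm at most $2/\lambda$. For any random vector $M$ and fixed $\beta$, it follows that
$$\|\hat\Sigma^{-1}M-\beta\|_2\le C\|M-\Sigma\beta\|_2+C|\beta|n^{-1/2}. \tag{A.5}$$

**Proof of Theorem 2.2.** Let $w=J'$, and allow constants to depend on $J$. In both cases $v^{3/2-a}|w|_I\le Cv^{1/2-a}$.

Give each of the two shells of index $i$ its own segment of $\lfloor n/(4i^2)\rfloor$ observations. Process the segments in turn with $\bar k=1$, reusing the memory. By (2.3) and (A.2), a shell that is active for its segment contributes an error of at most $Civ^{1/2-a}n^{-1/2}$. An inactive shell has $v\le Ci^2/n$, and (A.2) gives the same bound.

These bounds sum to $O(n^{-1/2})$. Proposition 2.1 and (A.5) complete the proof. ∎

**Lemma A.3.** *For real $r\ge1$, we have $\|w_r\|_*\le Cr^{1/2+a}$ and $|T(w_r)|\le Cr^a$. For fixed $\kappa$ and large $n$, with constants depending also on $\kappa$,*
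$$\|G(\mathrm iy)\|_*\le\frac{C}{1+|y|/n^\kappa},\qquad \|c_l\|_*\le CL,\qquad |T(c_l)|\le Cz_l^{-1/(2\kappa)}. \tag{A.6}$$
*For $1\le r\le n$, we have $|\phi_l(z)|\le2e^{-\nu_l\Lambda}$, $|B_K(z)|\le1/n$, and*
$$G(z)=\sum_{l=1}^K\phi_l(z)c_l+\frac{B_K(z)}{2\pi}\int_{\mathbb R}\frac{G(\mathrm iy)\,dy}{(z-\mathrm iy)B_K(\mathrm iy)}. \tag{A.7}$$

*Proof.* If $\operatorname{Re}z\ge0$, then $r=r_0+z^{1/\kappa}$ satisfies $\operatorname{Re}r\ge\max(r_0,c|r|)$ and $|r|\ge|z|^{1/\kappa}$. On a shell of length $v$,
$$|w_r|\le\begin{cases}C|r|^2e^{-cv|r|}&\text{if the shell lies above }1/2,\\ C|r|^22^{-\operatorname{Re}r}v^{r_0-2}&\text{if it lies below }1/2.\end{cases}$$
Sum over dyadic $v$, using $r_0>1/2+a$ and (A.2). This gives $\|w_r\|_*\le C|r|^{1/2+a}$ and $|T(w_r)|\le C|r|^a$. For real $r$ the constants do not involve $\kappa$.

The first bound in (A.6) follows, and so does $|T(G(\mathrm iy))|\le C|y|^{-1/(2\kappa)}$. Since $|B_l(\mathrm iy)|=1$, integrating these two bounds against $1/(z_l+|y|)$ proves the rest of (A.6).

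For each fixed $u$, $G$ is analytic in the open half-plane, continuous on its closure and $O(1/|z|)$ at infinity. Cauchy's formula gives
$$G(z)=\frac1{2\pi}\int_{\mathbb R}\frac{G(\mathrm iy)}{z-\mathrm iy}\,dy.$$
Equation (A.7) follows by applying, for $l=1,\dots,K$, the identity
$$\frac1{z-\zeta}=\frac{2z_l}{(z+z_l)(z_l-\zeta)}+\frac{z-z_l}{z+z_l}\cdot\frac{\zeta+z_l}{\zeta-z_l}\cdot\frac1{z-\zeta}.$$

Finally, for real $z>0$,
$$\frac{|z-z_l|}{z+z_l}=\exp\{-\psi(|\log z-\log z_l|)\}.$$
If $1\le r\le n$, each round has at least $\mu^2$ nodes on either side of $z$. On the logarithmic scale, the $i$th node on either side is within $i/\mu$ of $z$. Each complete round therefore contributes a factor of at most $e^{-\Lambda}$, which proves the bounds on $\phi_l$ and $B_K$. ∎

**Proof of Theorem 3.1.** Fix $\kappa$ at first, and let $\hat T$ denote the linear estimator of Procedure 1.

*Accuracy.* Suppose $\nu_l\ge1$. By (2.4) and (A.6), the estimate from segment $l$ has error at most $CL^2n^{-1/2}$. For large $n$, clipping cannot increase this error, again by (A.6). Adding the rounding error and the error of $\hat T(c_l)$ gives
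$$\|\tilde T_l-\hat T(c_l)\|_2\le Cn^{-1/2}(L^2+e^{\nu_l\Lambda}L^{-3}).$$

The functional $\hat T$ is a finite combination of point evaluations, so it can be applied inside the integral in (A.7). By (2.4) and (A.2), $\|\hat T(w)\|_2\le C\|w\|_*$. Since $z\ge(1-r_0)^\kappa$, the remainder in (A.7) contributes at most
$$\frac Cn\int_{\mathbb R}\frac{|\hat T(G(\mathrm iy))|}{1+|y|}\,dy$$
uniformly in $1\le r\le n$. This variable has $L^2$ norm at most $CL/n$. Since $K=O(L^2)$,
$$\Big\|\sup_{1\le r\le n}\Big|\sum_l\phi_l(z)\tilde T_l-\frac{\hat T(w_r)}{\chi(r)}\Big|\Big\|_2\le\frac{C(L^4e^{-\Lambda}+L^{-1})}{\sqrt n}+\frac{CL}n=o(n^{-1/2}), \tag{A.8}$$
uniformly over $\mathcal P$.

For $r\le n$ we have $\chi(r)\le2r^{1/2+a}$. The risk bound now follows from (2.1), (2.4), (A.5) and Lemma A.3. Its constant does not depend on $\kappa$ once $n$ is large. For $r>n$ the bound holds because $|\beta_\tau|\le Cr^a$.

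*Memory.* A round has $O(L^{3/2})$ nodes, so Procedure 1 uses $O(L^{5/2})$ memory by Theorem 2.1. The working memory of Procedure 2 is $O(L^2)$.

For the node $e^{j/\mu}$ in round $\nu\ge1$, the logarithm of the number of possible values of one stored coordinate is at most
$$\Big(\frac L2-\frac j{2\kappa\mu}-\nu\Lambda\Big)_++C\log L .$$
We have $\sum_{\nu\ge1}(x-\nu\Lambda)_+\le x_+^2/(2\Lambda)$. By (3.1), the stored coefficients therefore occupy at most
$$\frac p{2\Lambda}\sum_{j\ge-2\mu^2}\Big(\frac L2-\frac j{2\kappa\mu}\Big)_+^2+O(L^2\log L)=(1+o(1))\frac{p\kappa\mu L^3}{24\Lambda}=(1+o(1))\frac{p\kappa L^3}{12\pi^2}.$$
The copy for $\tau<1/2$ doubles this amount.

For each fixed $\kappa$ and all large $n$, the total memory is thus at most $\kappa^2pL^3/(6\pi^2)$, and the left side of (A.8) is at most $(\kappa-1)n^{-1/2}$. Let $\kappa_n\downarrow1$ slowly enough that both bounds remain valid. ∎

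**Proof of Theorem 3.2.** By symmetry, take $\tau\ge1/2$. Let $r_1=r(\tau_0)$ and $\dot w_r=\partial w_r/\partial r$. For $1\le r\le r_1$,
$$|\dot w_r(u)|\le Cu^{-1}(1+|\log u|),$$
with $C$ depending on $r_1$. The right side has finite norm $\|\cdot\|_*$. Since $w_1=0$, linearity and (2.3) give
$$\sqrt n\,E\sup_{1\le r\le r_1}|(\hat T-T^\circ)(w_r)|\le C\int_1^{r_1}\sum_Ik_0(I)^{-2/25}v_I^{3/2-a}|\dot w_r|_I\,dr .$$
For each fixed shell, $k_0(I)\to\infty$. The right side tends to zero by dominated convergence.

With probability tending to one, no eigenvalue is raised in forming $\hat\Sigma$. Together with (A.8), this proves the first assertion.

By (A.1) and $\|J'_\tau\|_*<\infty$, the response $Y^{J_\tau}$ has finite variance. Proposition 2.1 and the central limit theorem for least squares give the second assertion. ∎

**Proof of Theorem 3.3(a).** By symmetry, take $\tau\ge1/2$. Let the slopes vanish, and let the intercept function be $r^a1(u>1-v)$. Take $v$ equal to
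$$v_0=\frac1{4r}\qquad\text{or}\qquad v_1=v_0\big(1+\sqrt{r/n}\big).$$
Both choices satisfy C2 and C3. The $\chi^2$ divergence per observation is at most $1/(3n)$. The two extremiles differ by
$$r^a\{(1-v_0)^r-(1-v_1)^r\}\ge\tfrac18r^a\sqrt{r/n}.$$
Le Cam's two-point inequality gives the result. ∎

**Proof of Theorem 3.3(b).**

*Step 1: choice of levels.* In this proof, let
$$K=\Big\lfloor\frac{(L-5\log L)^2}{2\pi^2}\Big\rfloor,\qquad x_j=\pi\sqrt{2j},\qquad r_j=e^{L-x_j}\quad(1\le j\le K).$$
Then $L^5\le r_j\le e^L$, and
$$\Gamma:=\sum_{j\le K}x_j=\frac{L^3}{3\pi^2}+O(L^2\log L).$$
For $j<k$ we have $x_k-x_j\ge(k-j)\pi^2/x_k$. Since $\psi$ is decreasing, (3.1) gives $\sum_{j<k}\psi(x_k-x_j)\le x_k/4$ for each $k$. Thus
$$\prod_{j<k}\frac{|r_j-r_k|}{r_j+r_k}\ge e^{-\Gamma/4}.$$

*Step 2: choice of jump points.* For $y\in(0,\infty)^K$, let $D(y)=\det(e^{-r_jy_k})_{j,k}$. Andréief's identity and Cauchy's determinant formula give
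$$\int D^2\,dy=K!\det\Big(\frac1{r_j+r_k}\Big)_{j,k}=K!\prod_j\frac1{2r_j}\prod_{j<k}\Big(\frac{r_j-r_k}{r_j+r_k}\Big)^2 .$$
Let $\delta=1/L$. Expanding the determinant and using subadditivity of $t^\delta$ gives
$$\int|D|^\delta\,dy\le K!\prod_j(\delta r_j)^{-1}.$$
Dividing the two displays yields $\sup|D|^{2-\delta}\ge(\delta/2)^Ke^{-\Gamma/2}$. We can therefore fix $y$ with
$$\log|D(y)|\ge-\Gamma/4-CL^2\log L. \tag{A.9}$$

For large $L$, some term in the expansion of $D(y)$ has absolute value at least $|D(y)|/K!\ge e^{-L^3}$. After relabeling the $y_k$, it follows that $r_ky_k\le L^3$ for every $k$. In particular, $u_k=e^{-y_k}>1/2$.

*Step 3: the prior.* Let $Q=[p-1,p]\times[0,1]^{p-1}$. Draw $\theta_k^+$ and $\theta_k^-$, $k\le K$, independently and uniformly from $r_k^a(2pKL^3)^{-1}Q$. Set
$$\gamma(u)=\sum_{k\le K}\{\theta_k^+1(u>u_k)-\theta_k^-1(u\le1-u_k)\}.$$
Condition C2 holds because $x^\top\theta\ge0$ for all $\theta\in Q$ and all $x$ allowed by C1. If $u>u_k$, then $1-u\le L^3/r_k$, so
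$$|\theta_k^+|\le\frac{r_k^a}{KL^3}\le\frac{(1-u)^{-a}}K.$$
The lower tail is symmetric, so C3 holds.

Put $\eta_j^\pm=\sum_ke^{-r_jy_k}\theta_k^\pm$. The upper and lower extremile coefficients of order $r_j$ equal
$$\pm\Big(\sum_k\theta_k^\pm-\eta_j^\pm\Big),$$
up to a contribution from the opposite tail of norm at most $e^{L/2}2^{-L^5}\le e^{-L}$. The vector $\eta=(\eta_j^\pm)\in\mathbb R^{2pK}$ is uniform on a set of volume
$$\Big\{|D(y)|\prod_k\frac{r_k^a}{2pKL^3}\Big\}^{2p}. \tag{A.10}$$

*Step 4: counting.* Append to $\sigma$ the two vectors $\sum_k\theta_k^\pm$, rounded to multiples of $e^{-L}$. The enlarged summary has at most $Se^{4pL}$ values. Together with $\Xi$, it determines an estimate of each $\eta_j^\pm$ with mean error at most $Cr_j^ae^{-x_j/2}$.

By Markov's inequality, with probability at least $1/2$, all $2K$ errors are at most $4K$ times these bounds. On that event, $\eta$ lies in one of at most $Se^{4pL}$ boxes determined by $\Xi$, each of volume at most
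$$\prod_j(CKr_j^ae^{-x_j/2})^{2p}.$$
Since $\Xi$ is independent of $\eta$, comparison with (A.10) gives
$$\frac12\le Se^{4pL}\Big\{\frac{(CK^2L^3)^Ke^{-\Gamma/2}}{|D(y)|}\Big\}^{2p}.$$
By (A.9),
$$\log S\ge\frac{p\Gamma}2-CL^2\log L\ge\frac{pL^3}{6\pi^2}-CL^2\log L.\qquad∎$$

**Proof of Corollary 3.1.** Put $L_S=(6\pi^2p^{-1}\log S)^{1/3}$, and fix $\delta\in(0,1)$.

For large $S$, the estimator of Theorem 3.1, applied to the first $\min(n,\lfloor e^{(1-\delta)L_S}\rfloor)$ observations, uses at most $S$ states. For the finitely many $n$ not covered by that theorem, use the estimator $0$. Hence
$$\mathcal R(n,S)\le C\big(n^{-1/2}+e^{-(1-\delta)L_S/2}\big).$$

Theorem 3.3(a) gives $\mathcal R(n,S)\ge cn^{-1/2}$. Theorem 3.3(b), with $L=(1+\delta)L_S$, gives $\mathcal R(n,S)\ge e^{-(1+\delta)L_S/2}$ for large $S$. Since $\delta$ is arbitrary, the result follows. ∎
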